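\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}

\title{Pathwise stability of Wasserstein contractive Markov chains need not be uniform in the starting point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
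\maketitle

\begin{abstract}
\noindent
Pathwise error bounds for Wasserstein contractive Markov chain Monte Carlo hold on a set of random seeds of high probability. We ask whether one such set can serve all starting points. For every $\tau\in(0,1)$ we construct a chain on a bounded countable subset of the Euclidean plane which contracts at rate $\tau$ and for which no co-adapted coupling, in particular no representation by random maps, achieves this. Almost surely, at every large time, some run misses the mean of the target by a fixed amount. Among $\ell$ runs with independent stationary starting points such an error persists, with high probability, for a time of order $\log(\ell)/(1-\tau)$. For $\tau\geq 1/2$ this is the worst possible order, up to absolute constants, for chains on bounded spaces that contract in one step. The box dimension of the example can be arbitrarily close to one. For such chains on the line, or in dimension below one, a suitable coupling removes the dependence on $\ell$.
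\end{abstract}

\noindent
\textbf{MSC classification:} 60J05, 60J22, 65C05

\noindent
\textbf{Keywords:} Markov chain Monte Carlo, Wasserstein contraction, pathwise error, co-adapted coupling, lower bound

\section{Introduction}

Markov chain Monte Carlo (MCMC) methods approximate an integral $\pi(f)$ by the average $\frac1nS_nf=\frac1n\sum_{t=1}^nf(X_t)$ along a run of a chain with kernel $P$ and invariant distribution $\pi$. If $P$ contracts a Wasserstein distance and $f$ is Lipschitz, then error bounds at a fixed time \cite{JO10} and a law of the iterated logarithm \cite{BMS12} are available. Under moment conditions, Hofstadler \cite[Theorems 5.2 and 5.6]{Hof26} proved an explicit pathwise guarantee. There is an event $A$, whose probability tends to one as $N\to\infty$, such that
\begin{equation}\label{equ:pathwise}
\Big|\frac1nS_nf(\omega)-\pi(f)\Big|\leq r_n\qquad\text{for all }\omega\in A\text{ and }n\geq N.
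\end{equation}
Here $r_n=\log(n)/\sqrt n$, or $r_n=n^{-1/2+\alpha}$ with $\alpha\in(0,1/2)$.

On a computer $\omega$ is the seed, which supplies random numbers $\xi_1,\xi_2,\dots$. An update rule $X_{n+1}=\Gamma(X_n,\xi_n)$ turns one seed into a run from every starting point. Such families of runs underlie convergence diagnostics \cite{Joh96} and exact sampling \cite{PW96}. Since a contractive chain forgets its starting point, one may hope to strengthen \eqref{equ:pathwise} so that the same $A$ and $N$ work for all of them. On a bounded space this is possible if the maps $\Gamma(\cdot,\xi)$ contract on average in the sense of Diaconis and Freedman \cite{DF99}, because all runs then approach each other exponentially fast. A Wasserstein contraction, however, controls only two runs at a time. We therefore ask whether \emph{some} way of simulating $P$ makes \eqref{equ:pathwise} uniform in the starting point.

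We allow every co-adapted coupling of the runs. The update rule may thus depend on $f$, on the time, and on the whole past of all runs. For spaces of diameter at most one and kernels that contract at rate $\tau<1$ in one step, we obtain the following results.
\begin{itemize}
\item[1)] For every $\tau\in(0,1)$ there is a geometrically ergodic chain in the Euclidean plane for which no co-adapted coupling makes even the law of large numbers uniform in the starting point. The integrand is the first coordinate. See Theorem~\ref{thm:lower}~i).
\item[2)] Any $\ell$ runs can be coupled so that the expected worst error exceeds that of one run by $O\big(\log(\ell)/((1-\tau)n)\big)$, see Theorem~\ref{thm:upper}. For $\tau\geq1/2$ this is sharp in $\ell$ and $\tau$. It is attained with independent stationary starting points, and also by finite reversible chains with prescribed starting points, see Theorems~\ref{thm:lower}~ii) and~\ref{thm:reversible}.
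\item[3)] Let $N_\ell$ be the least $N$ for which a co-adapted coupling makes \eqref{equ:pathwise} hold, with probability at least $1/2$, for all of $\ell$ runs with independent stationary starting points. For the two rates above, the fastest possible growth of $N_\ell$ is of order
\[
\Big(\frac{\log\ell}{\log\log\ell}\Big)^2\qquad\text{and}\qquad(\log\ell)^{2/(1+2\alpha)},
\]
respectively. For every $s>1$ it occurs on a space of box dimension at most $s$. On the line, and in dimension below one, $N_\ell$ is bounded. See Corollary~\ref{cor:time}.
\end{itemize}
The lower bounds are the main contribution. The upper bound glues optimal couplings along a tree, as is done along a path in path coupling \cite{BD97}.

The closest earlier result we know is due to Kendall \cite{Ken04}. He constructed a chain with a geometric drift rate above $1/e$ for which no co-adapted dominating process based on the given Lyapunov function is positive recurrent. That obstruction is absent for rates below $1/e$, whereas ours occurs at every contraction rate. Other known limitations concern co-adapted couplings of two runs \cite{BK00}, bounding chains for colourings \cite{DLYZ25}, and particular update rules \cite{DT26}. For positive results on coupling two or several runs see \cite{SR26,PFKA26}. Li and Anantharam \cite{LA19} showed that the probability measures on the plane, unlike those on the line, admit no joint coupling that is optimal for all pairs up to a constant. Our effect is a different one, since our example does have an update rule that contracts every pair in expectation. All these works study distances between runs or their coalescence. Runs which stay apart can still have the same averages, and we are not aware of an earlier lower bound of the above kind for ergodic averages.

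The idea of the example is as follows. The state displays the last random move and carries a tape of guesses about future moves. A wrong guess makes the tape geometrically much smaller, and a correct guess enlarges it. Correct guesses are rare, so the kernel contracts. If all runs use the same moves, then some run has guessed all of them, and its tape biases the average. To prevent this, the coupling has to give different moves to different runs, and then some run collects too many large moves. A potential function shows that no mixture of these two strategies avoids a bias.

Section~\ref{sec:setting} introduces the setting. The example is constructed in Section~\ref{sec:example}, and Section~\ref{sec:max} contains the central estimate. The main results and their applications follow in Section~\ref{sec:main}.

\section{Joint simulations of contractive chains}\label{sec:setting}

\subsection{Preliminaries and notation}
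As in \cite{Hof26}, $\cX$ is a Polish space, $d$ is a lower semi-continuous metric on it, and $\mathcal W$ is the associated $1$-Wasserstein distance. Countable spaces carry the discrete topology. On subsets of $\R$ or $\R^2$, $d$ is the Euclidean metric. For a Markov kernel $P$ put
\[
\tau(P)=\sup_{x\neq y}\frac{\mathcal W(P(x,\cdot),P(y,\cdot))}{d(x,y)}.
\]

\begin{ass}\label{ass:main}
We have $d\leq1$. The kernel $P$ has invariant distribution $\pi$, and $\tau(P)\leq\tau$ for some $\tau\in(0,1)$. The function $f$ is measurable and $1$-Lipschitz, and $\pi(f)=0$.
\end{ass}

We write $\Lambda=1/(1-\tau)$ and $\Phi(n)=nr_n$, where $r_n$ is either of the rates in \eqref{equ:pathwise}. In this setting the argument of \cite{Hof26} gives the same bound for each starting point taken separately.

\begin{lem}\label{lem:single}
Under Assumption~\ref{ass:main}, for every initial distribution, $n\geq1$ and $N\geq2$, we have $\E[(S_nf)^2]\leq2\Lambda n$ and
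\[
\PP\big[\exists n\geq N\colon|S_nf|>\Phi(n)/2\big]\leq\delta_N:=72\Lambda^2\sum_{j\geq0}\frac{2^jN}{\Phi(2^jN)^2}.
\]
Moreover, $\delta_N\to0$ as $N\to\infty$.
\end{lem}

\begin{proof}
The function $P^jf$ is centred and has oscillation at most $\tau^j$. Hence $|\E[f(X_t)f(X_{t+j})]|\leq\tau^j$, which gives the first claim. The solution $u=\sum_{j\geq0}P^jf$ of Poisson's equation has oscillation at most $\Lambda$. Thus $S_nf-u(X_1)+u(X_{n+1})$ is a centred martingale with increments bounded by $\Lambda$, and Doob's inequality yields $\E[\max_{t\leq n}(S_tf)^2]\leq9\Lambda^2n$. Now apply Markov's inequality on each range $2^jN\leq n<2^{j+1}N$. The last claim holds because $n/\Phi(n)^2$ equals $\log(n)^{-2}$ or $n^{-2\alpha}$.
\end{proof}

\subsection{Joint simulations}

\begin{defi}\label{def:joint}
A \emph{joint simulation}, or co-adapted coupling, of $P$ is a finite or countable family of processes $(X^i_n)_{n\in\N}$, called \emph{runs}, which are adapted to a common filtration $(\cF_n)_{n\in\N}$ and satisfy
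\[
\PP[X^i_{n+1}\in\cdot\mid\cF_n]=P(X^i_n,\cdot)\qquad\text{for all }i\text{ and }n.
\]
We write $S^i_nf=\sum_{t=1}^nf(X^i_t)$ and $Z=\sum_{n\geq1}\sup_{i,j}d(X^i_n,X^j_n)$.
\end{defi}

Under Assumption~\ref{ass:main} we have $|S^i_nf-S^j_nf|\leq Z$. So Lemma~\ref{lem:single} implies
\begin{align}
\E\Big[\sup_i|S^i_nf|\Big]&\leq\sqrt{2\Lambda n}+\E[Z],\label{equ:mean}\\
\PP\big[\forall i\ \forall n\geq N\colon|S^i_nf|\leq\Phi(n)\big]&\geq1-\delta_N-\frac{2\,\E[Z]}{\Phi(N)}.\label{equ:uniform}
\end{align}

\begin{example}[Update rules]
Let $\xi_1,\xi_2,\dots$ be iid and let $\Gamma(x,\xi_1)\sim P(x,\cdot)$ for all $x$. Then the runs $X^i_{n+1}=\Gamma(X^i_n,\xi_n)$, started independently of $(\xi_n)$, form a joint simulation.
\end{example}

\begin{example}[The line]\label{ex:line}
Let $\cX\subseteq[0,1]$, let $\xi_n$ be uniform on $(0,1)$, and let $\Gamma(x,\cdot)$ be the quantile function of $P(x,\cdot)$. It is classical that this couples every pair optimally, see e.g.\ \cite[Proposition 5]{LA19}. Summing over neighbouring starting points gives $\E[\sup_{i,j}|X^i_n-X^j_n|]\leq\tau^{n-1}$ for finitely many runs, and by monotone convergence for countably many. Hence $\E[Z]\leq\Lambda$.
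\end{example}

\begin{rem}\label{rem:adapted}
Without a restriction such as co-adaptedness our question would be trivial. By Lemma~\ref{lem:single}, one could couple entire paths so that all failures of \eqref{equ:pathwise} lie in one event of probability at most $\delta_N$. Such a coupling decides before the first step whether a run will ever fail.
\end{rem}

\section{A contractive chain in the plane}\label{sec:example}

Fix $s\in(1,2)$ and $\tau_0\in(0,1/2]$. We first choose a sufficiently large integer $k$ and then a sufficiently large real number $\theta$. Both depend only on $s$ and $\tau_0$. Put
\[
K=k^2,\qquad\rho=(2K)^{-1/s},\qquad\sigma=\frac1{K(k+1)},\qquad D=\frac{\theta}{2\sigma}.
\]
There are two further parameters, $p\in\{0,K^{-2}\}$ and $h\in(0,1]$. The value $p=0$ is needed only for Theorem~\ref{thm:reversible}. No constant below depends on $h$.

\subsection{Construction}
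A \emph{tape} is a sequence $z\in\{0,1,\dots,K\}^\N$ with finitely many non-zero entries. We call these entries \emph{letters} and the zeros \emph{blanks}. Let $\cZ$ be the set of tapes and $\zero$ the tape without letters. We denote by $m(z)$ the number of letters, by $\beta(z)$ the number of blanks before the last letter (with $\beta(\zero)=0$), and we put $\chi(z)=\one_{\{z_1\neq0\}}$.

The set of \emph{moves} is $\cM=\{1,\dots,3K\}$. A tape $z\neq\zero$ can be written as $z=0^jaz'$, where $a$ is its first letter. For $b\leq K$ define $T_b\zero=\zero$ and
\[
T_b(0^jaz')=\begin{cases}0^{\max\{j-1,0\}}z'&\text{if }b=a,\\0^{j+k}z'&\text{if }b\neq a.\end{cases}
\]
These moves erase the first letter $a$, and for $z\neq\zero$ they satisfy
\begin{equation}\label{equ:blanks}
\beta(T_bz)\leq\beta(z)-(1-\chi(z))+(k+1)\one_{\{a\neq b\}}.
\end{equation}
The remaining moves write a letter: $T_{K+a}z=T_{2K+a}z=az$ for $1\leq a\leq K$.

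A state is a pair $(v,z)\in\cM\times\cZ$, and $v$ is called its \emph{label}. The move $b$ leaves $(v,z)$ unchanged if $b=v$, and otherwise sends it to $(b,T_bz)$. In both cases the new label is $b$. The kernel $P_1$ applies a random move with distribution
\[
w(b)=\frac{1-p}{K}\quad(b\leq K),\qquad w(b)=\frac{p}{2K}\quad(b>K),
\]
and we set $P_h=(1-h)\,\mathrm{Id}+hP_1$.

Next we place the states in the plane. Let $\varphi_0(x)=x/4$ and $\varphi_a(x)=c_a+\rho x$, where $c_1,\dots,c_K$ are the points $(\frac12+\frac{i}{2k},\frac{j}{2k})$ with $0\leq i,j<k$. Since $s<2$, we have $\rho\leq1/(4k)$ for large $k$. The $K+1$ images of $[0,1]^2$ under these maps then lie in $[0,1]^2$ and have mutual distances at least $1/(4k)$. Therefore
\[
\iota(z)=\lim_{n\to\infty}\varphi_{z_1}\circ\dots\circ\varphi_{z_n}(0)
\]
is injective. We identify the state $(v,z)$ with the point
\[
\frac{1}{6KD}\big((Dv,0)+\iota(z)\big)\in\R^2.
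\]
The resulting set has diameter at most one. It is contained in finitely many copies of a self-similar set whose ratios satisfy $4^{-s}+K\rho^s<1$. Hence its upper box dimension is at most $s$, see \cite[Theorem 9.3]{Fal03}.

\subsection{Contraction and ergodicity}

\begin{lem}\label{lem:contraction}
We have $\tau(P_h)\leq1-h(1-\tau_0/2)$. This bound is achieved by using the same move from all states.
\end{lem}

\begin{proof}
It suffices to treat $h=1$. For tapes $z\neq\tilde z$ we first bound
\[
\frac1K\sum_{b\leq K}\frac{|\iota(T_bz)-\iota(T_b\tilde z)|}{|\iota(z)-\iota(\tilde z)|}.
\]
Suppose the longest common prefix of $z$ and $\tilde z$ contains a letter, so that $z=0^jaz'$ and $\tilde z=0^ja\tilde z'$. The ratio is at most $4/\rho$ for $b=a$ and equals $4^{-k}/\rho$ otherwise. So the average is at most $4/(K\rho)+4^{-k}/\rho$. This tends to zero as $k\to\infty$, because $s>1$.

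Suppose instead that the longest common prefix is $0^j$. Then the denominator is at least $4^{-j}/(4k)$. For all but at most two values of $b$, both images begin with $j+k$ blanks. For the remaining values they begin with at least $j-1$ blanks. So the average is at most $4\sqrt2\,k\,(4^{-k}+8/K)$, which also tends to zero.

Now apply the same random move to two states. If their labels agree, the expected ratio of distances is at most the above average plus $1/K+p$. If the labels differ, they agree after the move, and the ratio is at most $\sqrt2/(D-1)$. Both bounds are below $\tau_0/2$ for large $k$ and $\theta$.
\end{proof}

Put $o=(1,\zero)$. For $m\geq1$ let $W_m$ be the set of the $K^{m-1}$ states $(K+1,a_1\cdots a_m\zero)$ with $a_1=1$ and $a_2,\dots,a_m\in\{1,\dots,K\}$.

\begin{lem}\label{lem:ergodic}
Let $p=K^{-2}$ and let $\cX$ be the set of states that can be reached from $o$. On $\cX$ the kernel $P_h$ is irreducible, aperiodic and geometrically ergodic, and its invariant distribution $\pi$ does not depend on $h$. Furthermore, $W_m\subseteq\cX$ and $\pi(x)\geq\pi(o)K^{-4m}$ for $x\in W_m$.
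\end{lem}

\begin{proof}
Alternating the moves $1$ and $2$ leads from any state to $o$, and $P_h(o,o)>0$. For $V(v,z)=2^{m(z)}$ we have $P_1V\leq(\frac12+\frac1K+2p)V\leq\frac34V$ outside the finite set $\{z=\zero\}$, on which $P_1V\leq2$. So $P_h$ satisfies a geometric drift condition towards a finite set and is geometrically ergodic \cite[Theorem 15.0.1]{MT09}. Clearly $P_h$ and $P_1$ have the same invariant distribution.

To reach a state in $W_m$ from $o$, write $a_m,\dots,a_1$ in this order, using the move $K+a_j$ for odd $j$ and $2K+a_j$ for even $j$. None of these moves equals the current label, and each has probability $p/(2K)\geq K^{-4}$.
\end{proof}

For $p=0$ the invariant distribution $\pi$ is uniform on $\{(v,\zero)\colon v\leq K\}$. In both cases let $f$ be the first coordinate in $\R^2$ minus its mean under $\pi$. Put $\bar v=\sum_bw(b)b$ and
\[
F(v,z)=\theta(v-\bar v)+\sigma\chi(z).
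\]
Both $|F|$ and the oscillation of $F$ are at most $3K\theta$.

\begin{lem}\label{lem:f}
We have $6KD\,f\geq F/(2\sigma)-0.3$.
\end{lem}

\begin{proof}
Under $\pi$ the label has distribution $w$. After a move the tape can begin with a letter only if the move equals the old label, equals the first letter, or writes a letter. Hence $\pi(\chi)\leq2/K+p\leq1/20$. The first coordinate $\iota_1$ of $\iota$ satisfies $\chi/2\leq\iota_1\leq1/4+\chi$. Therefore
\[
6KD\,f=D(v-\bar v)+\iota_1-\pi(\iota_1)\geq D(v-\bar v)+\chi/2-0.3.\qedhere
\]
\end{proof}

\section{A lower bound for the maximal error}\label{sec:max}

In this section we consider an arbitrary joint simulation of $P_h$. We find a run with a large error by repeatedly discarding runs, while keeping track of how many different tapes remain.

\subsection{Bundles of runs}

\begin{defi}
A non-empty set $B$ of runs is a \emph{bundle} at a given time if, at that time, their labels agree and their tapes are pairwise different but have their letters in the same positions. The values $v,m,\beta,\chi$ are then common to all runs in $B$, and we put
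\[
U(B)=\log|B|-m\log K-\sigma\beta.
\]
\end{defi}

Since $|B|\leq K^m$, we always have $U(B)\leq0$. For a bundle with $m\geq1$, let $\mu(a)$ be the proportion of its runs whose first letter is $a$. Define
\[
y(b)=\max_{a\leq K}\Big(\log(K\mu(a))-\frac1K\one_{\{a\neq b\}}\Big)\qquad(b\leq K)
\]
and
\[
g(b)=\begin{cases}0&\text{if }b=v,\\y(b)+\sigma(1-\chi)&\text{if }b\neq v,\ b\leq K,\\-\log K&\text{if }b\neq v,\ b>K.\end{cases}
\]
The next lemma shows that $g(b)$ is a gain in $U$ that we can secure if all runs make the move $b$. Put $Q=1+4K(1+\log K)$. As $-1/K\leq y\leq\log K$, we have $|g|\leq Q$.

\begin{lem}\label{lem:bundle}
Let $B$ be a bundle with $m\geq1$.
\begin{itemize}
\item[i)] We have $\sum_bw(b)g(b)\geq\sigma(0.9-\chi)$.
\item[ii)] Let $b\in\cM$ and $R\subseteq B$ with $q=|R|/|B|>0$. Suppose that at some later time each run of $R$ is in the state obtained from its present state by the move $b$. Then some $B'\subseteq R$ is a bundle at that time and satisfies
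\[
U(B')\geq U(B)+g(b)+Q\log q.
\]
\end{itemize}
\end{lem}

\begin{proof}
i) The values $y(1),\dots,y(K)$ lie in an interval of length $1/K$, and $\frac1K\sum_be^{y(b)}\geq\sum_b\mu(b)=1$. By Hoeffding's lemma their mean satisfies $\bar y\geq-1/(8K^2)$. Each value is at most $\bar y+1/K$, so
\[
\frac1K\sum_{b\leq K,\,b\neq v}y(b)\geq-\frac2{K^2}.
\]
It follows that
\[
\sum_bw(b)g(b)\geq\sigma(1-\chi)-\frac{2\sigma}K-\frac2{K^2}-\frac{\log K}{K^2}.
\]
Since $\sigma$ is of order $k^{-3}$ and $K^{-2}=k^{-4}$, the three error terms add up to at most $\sigma/10$ for large $k$.

ii) If $b=v$ or $b>K$, take $B'=R$. Otherwise, let $R_a$ consist of the runs in $R$ whose present first letter is $a$. If $R_a$ is non-empty, it is a bundle at the later time, and \eqref{equ:blanks} gives
\[
U(R_a)-U(B)\geq\log\frac{K|R_a|}{|B|}-\frac1K\one_{\{a\neq b\}}+\sigma(1-\chi).
\]
If $1-q\leq1/(4K)$, choose $a$ attaining the maximum in $y(b)$. Then $K\mu(a)\geq e^{-1/K}\geq1/2$, and hence
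\[
\frac{|R_a|}{|B|}\geq\mu(a)-(1-q)\geq\mu(a)\big(1-2K(1-q)\big)\geq\mu(a)e^{-4K(1-q)}\geq\mu(a)q^{4K}.
\]
If $1-q>1/(4K)$, choose $a$ with $|R_a|\geq|R|/K$. Then $U(R_a)-U(B)$ is at least $g(b)+\log q-(1+\log K)$, and $-\log q\geq1/(4K)$. In both cases $B'=R_a$ has the required property.
\end{proof}

The runs need not make the same move. The following lemma says that if large moves are rewarded strongly enough, then a split costs almost nothing compared with the average reward.

\begin{lem}\label{lem:split}
Let $\theta$ be sufficiently large in terms of $K$. Let $\psi\colon\cM\to\R$ satisfy $\theta/2\leq\psi(b+1)-\psi(b)\leq2\theta$ for $b<3K$, and let $q$ be a probability vector on $\cM$. Then there is $b$ with $q(b)>0$ and
\[
\psi(b)+Q\log q(b)\geq\sum_{b'}q(b')\psi(b')-\theta^{-3}.
\]
\end{lem}

\begin{proof}
Let $b$ be the largest move with $q(b)\geq\theta^{-5}$, and put $\gamma=\sum_{b'<b}q(b')$. The moves above $b$ have total mass at most $3K\theta^{-5}\leq1/4$, so
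\[
\sum_{b'}q(b')\psi(b')\leq\psi(b)-\gamma\theta/2+18K^2\theta^{-4}.
\]
If $\gamma\leq1/4$, then $q(b)\geq1/2$ and
\[
Q\log q(b)\geq-2Q(\gamma+3K\theta^{-5})\geq-\gamma\theta/2-\theta^{-4}.
\]
If $\gamma>1/4$, then $Q\log q(b)\geq-5Q\log\theta\geq-\gamma\theta/2$. The claim follows once $\theta\geq18K^2+1$.
\end{proof}

\subsection{The central estimate}

\begin{prop}\label{prop:central}
There are $c,C>0$, depending only on $s$ and $\tau_0$, with the following property. Let $n\in\N$ and $m=\lceil7\theta^2hn\rceil$. Then every joint simulation of $P_h$ whose starting points almost surely include $W_m$ satisfies
\[
\PP\big[\exists i\colon S^i_nf\geq cn\big]\geq1-Ce^{-chn}.
\]
\end{prop}

\begin{proof}
\textbf{Step 1: The potential.} We group the steps into blocks of length $H=\lceil1/(\theta^2h)\rceil$ and put $\eps=hH$ and $t_j=1+jH$. Then
\begin{equation}\label{equ:blocks}
\theta^{-2}\leq\eps\leq1\qquad\text{and}\qquad h(H-1)\leq\theta^{-2}.
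\end{equation}
(For $h=1$ a block is a single step, and the quantities $\zeta_j$ below vanish.)

We construct sets $B_0\supseteq B_1\supseteq\dots$ such that $B_j$ is $\cF_{t_j}$-measurable and is a bundle at time $t_j$. All ties are broken by a fixed rule. The set $B_0$ contains one run for each state of $W_m$. Let $v_j,m_j,F_j$ be the common values of $v,m,F$ on $B_j$ at time $t_j$, and define
\[
\Psi_j=U(B_j)+\theta v_j+\min_{i\in B_j}h\sum_{t<t_j}F(X^i_t).
\]
Suppose $B_j$ has been constructed and $m_j\geq1$. With $g$ belonging to $B_j$, put
\[
\psi(b)=\theta(b-v_j)+g(b)-\frac{3K}\theta\one_{\{b\neq v_j\}}.
\]
We have $\psi(v_j)=0$. For large $\theta$ we also have $|\psi|\leq4K\theta$, and Lemma~\ref{lem:split} applies to $\psi$. By Lemma~\ref{lem:bundle}~i),
\begin{equation}\label{equ:psi}
F_j+\sum_bw(b)\psi(b)\geq0.9\,\sigma-\frac{3K}\theta.
\end{equation}
Call a change of label a \emph{jump}. The state of a run changes only when it jumps. For $i\in B_j$ let $\kappa_i$ be the number of jumps between the times $t_j$ and $t_{j+1}$, and let $b_i$ be the label at time $t_{j+1}$. Put
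\[
\zeta_j=\frac1{|B_j|}\sum_{i\in B_j}\kappa_i\one_{\{\kappa_i\geq2\}}.
\]

\textbf{Step 2: The next bundle.} We claim that $B_{j+1}$ can be chosen so that $m_{j+1}\geq m_j-1-2\zeta_j$ and
\begin{equation}\label{equ:increment}
\Psi_{j+1}-\Psi_j\geq G_j:=\eps F_j+\frac1{|B_j|}\sum_{i\in B_j}\psi(b_i)-\theta^{-3}-C_1\theta\zeta_j,
\end{equation}
where $C_1$ depends only on $k$.

First let $\zeta_j\leq1$. The runs with $\kappa_i\leq1$ form a proportion $1-\eta$ of $B_j$, where $\eta\leq\zeta_j/2\leq1/2$. Let $q$ be the distribution of $b_i$ among these runs, and take $b$ from Lemma~\ref{lem:split}. Lemma~\ref{lem:bundle}~ii), applied to $R=\{i\in B_j\colon\kappa_i\leq1,\ b_i=b\}$, provides $B_{j+1}$. Its runs have lost at most one letter. By \eqref{equ:blocks}, they satisfy
\[
h\sum_{t_j\leq t<t_{j+1}}F(X^i_t)\geq\eps F_j-3K\theta\,h(H-1)\one_{\{b\neq v_j\}}\geq\eps F_j-\frac{3K}\theta\one_{\{b\neq v_j\}}.
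\]
Consequently,
\begin{align*}
\Psi_{j+1}-\Psi_j&\geq\eps F_j+\psi(b)+Q\log\big((1-\eta)q(b)\big)\\
&\geq\eps F_j+\sum_{b'}q(b')\psi(b')-\theta^{-3}-2Q\eta.
\end{align*}
The last sum differs from the average of $\psi(b_i)$ over $B_j$ by at most $8K\theta\eta$. This proves \eqref{equ:increment} in the first case.

Now let $\zeta_j>1$. At least half of the runs have $\kappa_i\leq2\zeta_j$. Classify them by the sequence of labels to which they jump and by the first $\lfloor2\zeta_j\rfloor$ letters of their tapes (all letters, if there are fewer). There are at most $(4K^2)^{2\zeta_j}$ classes. Let $B_{j+1}$ be a largest one. Its runs make the same jumps and erase the same letters, so they form a bundle at time $t_{j+1}$. The number of letters changes by at most $2\zeta_j$, and $\beta$ grows by at most $2k\zeta_j$. Each of the last two terms of $\Psi_j$ decreases by at most $3K\theta$. Hence $\Psi_{j+1}-\Psi_j\geq-C_2\theta\zeta_j$, with $C_2$ depending only on $k$. The first two terms of $G_j$ add up to at most $7K\theta$, so \eqref{equ:increment} holds if $C_1\geq C_2+7K$.

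If $m_j=0$, then $B_j$ is a single run. We then put $B_{j+1}=B_j$, $\zeta_j=0$ and $G_j=\sigma$, and make no claim about $\Psi_{j+1}-\Psi_j$.

\textbf{Step 3: Positive drift.} Write $\E_j$ for expectation given $\cF_{t_j}$. By Definition~\ref{def:joint}, each run jumps at each step with conditional probability at most $h$. Therefore
\[
\E_j[\kappa_i(\kappa_i-1)]\leq H(H-1)h^2\qquad\text{and}\qquad\E_j[e^{\kappa_i}]\leq(1+2h)^H.
\]
With \eqref{equ:blocks} and Jensen's inequality this gives
\begin{equation}\label{equ:zeta}
\E_j[\zeta_j]\leq\eps\theta^{-2}\qquad\text{and}\qquad\E_j[e^{\zeta_j}]\leq e^2.
\end{equation}
Let $m_j\geq1$. The conditional law of $b_i$ is $(1-\eps')\delta_{v_j}+\eps'w$, where $\eps'=1-(1-h)^H$ satisfies $0\leq\eps-\eps'\leq\eps\theta^{-2}$. Thus
\[
\E_j[\psi(b_i)]\geq\eps\sum_bw(b)\psi(b)-\frac{4K\eps}\theta.
\]
Combining this with \eqref{equ:psi}, \eqref{equ:zeta} and $\theta^{-3}\leq\eps/\theta$, we obtain for large $\theta$
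\[
\E_j[G_j]\geq\eps\Big(0.9\,\sigma-\frac{7K+1+C_1}\theta\Big)\geq0.8\,\sigma\eps.
\]
The resulting bound is trivially true if $m_j=0$. Note that only the conditional law of each single run has been used.

\textbf{Step 4: Concentration.} From now on $\theta$ is fixed and constants may depend on it. We have $|G_j|\leq C_3(1+\zeta_j)$. Using $e^{-x}\leq1-x+x^2e^{|x|}$, \eqref{equ:blocks} and \eqref{equ:zeta}, we find for a sufficiently small $\lambda>0$ that
\[
\E_j\big[e^{-\lambda(G_j-0.7\sigma\eps)}\big]\leq1-0.1\,\lambda\sigma\theta^{-2}+C_4\lambda^2\leq e^{-c_1},
\]
where $c_1>0$. Let $J=\lfloor n/H\rfloor$, so that $hn-1\leq\eps J\leq J\leq\theta^2hn$. By Markov's inequality, outside an event of probability at most $e^{-c_1J}+e^{-J}$ we have
\[
\sum_{j<J}G_j\geq0.7\,\sigma\eps J\qquad\text{and}\qquad\sum_{j<J}\zeta_j\leq3J.
\]
Since $m\geq7J$, induction then shows $m_j\geq7J-j-6J\geq1$ for all $j<J$. So \eqref{equ:increment} holds for all $j<J$. As $\Psi_0=\theta(K+1)-\log K\geq0$, we get $\Psi_J\geq0.7\,\sigma(hn-1)$.

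Let $i\in B_J$. We have $U(B_J)\leq0$ and $\theta v_J\leq3K\theta$, and fewer than $H$ times $t\leq n$ are missing from the sum in $\Psi_J$. Hence
\[
h\sum_{t\leq n}F(X^i_t)\geq0.7\,\sigma hn-1-6K\theta.
\]
Lemma~\ref{lem:f} now gives $6KD\,S^i_nf\geq n/20-C_5/h$, which is at least $n/40$ if $hn\geq40C_5$. For smaller $hn$ the assertion is void once $C$ is large enough.
\end{proof}

\section{Pathwise stability of joint simulations}\label{sec:main}

\subsection{Convergence results}
We begin with what a good coupling can achieve. Given starting points $(x_i)_{i\in I}$, the \emph{length} of a tree with vertex set $I$ is the sum of $d(x_i,x_j)$ over its edges $\{i,j\}$. We write $\log^+=\max\{\log,0\}$.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:main} hold, and let finitely or countably many starting points admit a tree of length at most $L$. Then there is a joint simulation from these points with
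\[
\E[Z]\leq\Lambda(2+\log^+L).
\]
For $\ell$ points one can take $L=\ell$. If $(\cX,d)$ has upper box dimension less than one, then $L$ can be chosen independently of the points and of their number.
\end{thm}

\begin{proof}
Optimal couplings of $P(x,\cdot)$ and $P(y,\cdot)$ can be chosen measurably in $(x,y)$, see \cite[Theorem 20.1.3]{DMPS18}. Choose a root of the tree. At each step move the root according to $P$. Then move every other run according to its conditional law, given the new state of its parent, under the optimal coupling of their two transition probabilities. This is a joint simulation, and the expected length of each edge shrinks by the factor $\tau$ in each step. Hence
\[
\E[Z]\leq\sum_{n\geq0}\min\{1,\tau^nL\}\leq\lceil\Lambda\log^+L\rceil+\Lambda\leq\Lambda(2+\log^+L).
\]
For the last claim, choose $s'<1$ and $C'$ such that, for every $j\geq1$, $\cX$ is covered by at most $C'2^{js'}$ sets of diameter at most $2^{-j}$. Enumerate the starting points and join each, except the first, to a nearest predecessor. The points whose edge is longer than $2^{-j}$ have mutual distances above $2^{-j}$, so there are at most $C'2^{js'}$ of them. The length is thus at most $\sum_{j\geq1}2^{1-j}C'2^{js'}<\infty$.
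\end{proof}

By \eqref{equ:uniform}, Example~\ref{ex:line} and Theorem~\ref{thm:upper}, the bound \eqref{equ:pathwise} can be made uniform over any countable set of starting points on the line and in dimension below one. In general, \eqref{equ:mean} shows that $\ell$ runs can be coupled so that
\begin{equation}\label{equ:general}
\E\Big[\max_{i\leq\ell}\Big|\frac1nS^i_nf\Big|\Big]\leq\sqrt{\frac{2\Lambda}n}+\frac{\Lambda(2+\log\ell)}n.
\end{equation}

\subsection{Lower bounds}
Our main theorem shows that uniformity can fail in any dimension above one, and that the time $\Lambda\log\ell$ in \eqref{equ:general} is needed.

\begin{thm}\label{thm:lower}
Let $s\in(1,2)$ and $\tau_0\in(0,1/2]$. There are constants $c,C>0$, a countable set $\cX\subseteq\R^2$ of diameter at most one and upper box dimension at most $s$, and a distribution $\pi$ on $\cX$ with the following property. Let $f$ be the first coordinate minus its mean under $\pi$. For every $\tau\in[\tau_0,1)$ there is an irreducible, aperiodic and geometrically ergodic kernel $P$ on $\cX$, with invariant distribution $\pi$ and $\tau(P)\leq\tau$, such that:
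\begin{itemize}
\item[i)] Every joint simulation with one run from each $x\in\cX$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{x\in\cX}\frac1nS^x_nf\geq c\qquad\text{almost surely.}
\]
\item[ii)] Every joint simulation of $\ell$ runs with independent $\pi$-distributed starting points satisfies, for $1\leq n\leq c\Lambda\log\ell$,
\begin{equation}\label{equ:lower}
\PP\Big[\max_{i\leq\ell}\frac1nS^i_nf\geq c\Big]\geq1-Ce^{-cn/\Lambda}.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
Take $p=K^{-2}$, $h=(1-\tau)/(1-\tau_0)$, and $P=P_h$ on the set $\cX$ from Lemma~\ref{lem:ergodic}. Then $1/\Lambda\leq h\leq2/\Lambda$, and $\tau(P)<\tau$ by Lemma~\ref{lem:contraction}. Since $\cX$ contains every $W_m$, part i) follows from Proposition~\ref{prop:central} and the Borel--Cantelli lemma.

For ii), let $m=\lceil7\theta^2hn\rceil$. After decreasing $c$, with $c\leq1$, the condition $n\leq c\Lambda\log\ell$ implies $K^{m-1}\leq\ell^{1/8}$. By Lemma~\ref{lem:ergodic}, the probability that some state of $W_m$ is not among the starting points is at most
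\[
\ell^{1/8}\exp\big(-\pi(o)K^{-4}\sqrt\ell\,\big)\leq C'/\ell\leq C'e^{-cn/\Lambda}.
\]
The complementary event belongs to $\cF_1$. Conditionally on it the runs still form a joint simulation, and Proposition~\ref{prop:central} applies.
\end{proof}

\begin{rem}
Take $\tau_0=1/2$, $s=3/2$ and $n=\lfloor c\Lambda\log\ell\rfloor$ in part ii). Since $\E[S^1_nf]=0$ and $|f|\leq1$, every joint simulation has $\E[Z]\geq\E[\max_iS^i_nf]\geq cn/2$ once $\ell$ exceeds an absolute constant. So for $\tau\geq1/2$ the bound $\Lambda(2+\log\ell)$ of Theorem~\ref{thm:upper} is optimal up to an absolute factor.
\end{rem}

We can now determine the cost of extending \eqref{equ:pathwise} to many runs. Let $N_\ell$ be the least $N\geq2$ such that some joint simulation of $\ell$ runs with independent $\pi$-distributed starting points satisfies
\[
\PP\Big[\forall i\leq\ell\ \forall n\geq N\colon\Big|\frac1nS^i_nf\Big|\leq r_n\Big]\geq\frac12.
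\]

\begin{cor}\label{cor:time}
Fix a chain and a function satisfying Assumption~\ref{ass:main}, and let $\ell\to\infty$.
\begin{itemize}
\item[i)] We have $\Phi(N_\ell)=O(\log\ell)$.
\item[ii)] If $\cX\subseteq[0,1]$, or if $\cX$ has upper box dimension less than one, then $N_\ell$ is bounded.
\item[iii)] For $P$ and $f$ from Theorem~\ref{thm:lower} we have $\Phi(N_\ell)\asymp\log\ell$. That is,
\[
N_\ell\asymp\begin{cases}(\log\ell/\log\log\ell)^2&\text{if }r_n=\log(n)/\sqrt n,\\(\log\ell)^{2/(1+2\alpha)}&\text{if }r_n=n^{-1/2+\alpha}.\end{cases}
\]
\end{itemize}
\end{cor}

\begin{proof}
By \eqref{equ:uniform}, we have $N_\ell\leq N$ as soon as $\delta_N\leq1/4$ and $\Phi(N)\geq8\,\E[Z]$. Applying Theorem~\ref{thm:upper} or Example~\ref{ex:line} conditionally on the starting points gives i) and ii).

For the lower bound in iii), put $n_0=\lfloor c\Lambda\log\ell\rfloor$ and suppose $\Phi(N)<cn_0/2$. For large $\ell$, the time $n_1=\max\{N,n_0\}$ also satisfies $\Phi(n_1)<cn_0/2$. In any joint simulation, let $i^*$ be the first index maximising $S^i_{n_0}f$. It is $\cF_{n_0}$-measurable, so after time $n_0$ the run $i^*$ is a Markov chain with kernel $P$. Lemma~\ref{lem:single} yields
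\[
\PP\big[|S^{i^*}_{n_1}f-S^{i^*}_{n_0}f|>\Phi(n_1)\big]\leq\frac{2\Lambda n_1}{\Phi(n_1)^2}\leq\frac{2\Lambda n_0}{\Phi(n_0)^2}.
\]
Together with \eqref{equ:lower} this shows that $S^{i^*}_{n_1}f\geq cn_0-\Phi(n_1)>\Phi(n_1)$ with probability tending to one, uniformly in $N$ and in the simulation. Hence $\Phi(N_\ell)\geq cn_0/2$ for large $\ell$.
\end{proof}

Many MCMC kernels are reversible. If the chain may depend on the time horizon and the starting points are prescribed, then reversibility does not remove the factor $\log\ell$.

\begin{thm}\label{thm:reversible}
For every $\tau_0\in(0,1/2]$ there are $c,C>0$ with the following property. Let $\tau\in[\tau_0,1)$ and $1\leq n\leq c\Lambda\log\ell$. Then there are a finite set in $\R^2$ of diameter at most one, an irreducible reversible kernel $P$ on it with $\tau(P)\leq\tau$, and $\ell$ starting points, such that every joint simulation from these points satisfies \eqref{equ:lower} for the centred first coordinate.
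\end{thm}

\begin{proof}
Take $s=3/2$ and $p=0$, and choose $h$ and $m$ as in the proof of Theorem~\ref{thm:lower}. Then $|W_m|\leq\ell$, and we start at the states of $W_m$, with repetitions if necessary. Only finitely many states can be reached. A transition between two different such states either erases a letter or stays in $\{(v,\zero)\colon v\leq K\}$, where $P_h$ is symmetric. So for $\eta>0$ we may define symmetric weights by
\[
\gamma_\eta(x,x')=\gamma_\eta(x',x)=\eta^{m(x)}P_h(x,x')\qquad\text{if }m(x)\geq m(x'),
\]
where $m(x)$ is the number of letters of $x$. The random walk $P^{(\eta)}$ with these weights is irreducible and reversible. Since $\sum_{x'}\gamma_\eta(x,x')=\eta^{m(x)}(1+O(\eta))$, the kernel $P^{(\eta)}$ converges to $P_h$ as $\eta\to0$, and its invariant distribution converges to $\pi$. The space is finite and $\tau(P_h)<\tau$, so $\tau(P^{(\eta)})\leq\tau$ for small $\eta$.

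Given a joint simulation $(\tilde X^i)$ of $P^{(\eta)}$, we build a joint simulation $(X^i)$ of $P_h$ from the same points, using additional independent randomness. If $X^i_t=\tilde X^i_t=x$, draw $X^i_{t+1}$ from its conditional law given $\tilde X^i_{t+1}$ under a maximal coupling of $P_h(x,\cdot)$ and $P^{(\eta)}(x,\cdot)$. Otherwise draw it independently from $P_h(X^i_t,\cdot)$. The two simulations differ by time $n$ with probability at most
\[
\ell n\max_x\|P^{(\eta)}(x,\cdot)-P_h(x,\cdot)\|_{tv}.
\]
For small $\eta$ the claim follows from Proposition~\ref{prop:central}, after halving $c$ and increasing $C$ by one.
\end{proof}

\subsection{Applications}

\subsubsection{Iterated random functions}
By Lemma~\ref{lem:contraction}, the chain of Theorem~\ref{thm:lower} has an update rule with
\[
\E|\Gamma(x,\xi)-\Gamma(x',\xi)|\leq\tau|x-x'|\qquad\text{for all }x,x'.
\]
Yet Theorem~\ref{thm:lower}~i) and Lemma~\ref{lem:single} show that under \emph{every} update rule, almost surely,
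\[
\liminf_{n\to\infty}\frac1n\sum_{t\leq n}\operatorname{diam}\{X^x_t\colon x\in\cX\}\geq c.
\]
In particular, the kernel has no representation by iid Lipschitz maps whose Lipschitz constants have a negative mean logarithm. Thus, however small $\tau$ is, a Wasserstein contraction in the plane does not place a chain in the setting of \cite{DF99}.

\subsubsection{The median trick}
Let $\ell$ be odd. The median of $\ell$ averages violates \eqref{equ:pathwise} only if more than half of the runs do. Under Assumption~\ref{ass:main}, Markov's inequality bounds the probability of this by $2\delta_N$ for any joint simulation. So for starting points fixed before the simulation, the median does not incur the factor $\log\ell$.

The median does not restore uniformity in the starting points, however. Simulate the chain of Theorem~\ref{thm:lower} with any update rule and $\ell$ independent seeds, as in \cite[Section 5.2]{Hof26}. Almost surely, for every large $n$, each seed has a starting point with error at least $c/2$. For this choice of starting points the median has error at least $c/2$ as well.

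\section{Discussion}
For chains on bounded spaces that contract in one step, the pathwise bounds of \cite{Hof26} extend to $\ell$ suitably coupled runs at an additive cost of order $\Lambda\log(\ell)/n$. The dependence on $\ell$ can be removed on the line and in dimension below one. In any higher dimension it can be unavoidable, even when the contraction is arbitrarily strong.

The lower bounds concern co-adapted couplings. Some restriction of this kind is necessary by Remark~\ref{rem:adapted}, but we have not studied couplings that look a bounded number of steps ahead. Our examples are built for the purpose, and we make no claim about specific samplers such as MALA or NUTS. We have also not obtained a single reversible chain with property i) of Theorem~\ref{thm:lower}. Finally, we leave open the case of general spaces of dimension exactly one, and the largest possible bias $c$ as $\tau\to0$.

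\end{document}
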